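\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\phi{\varphi}
\newcommand{\cz}{\rightsquigarrow}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\fh}{\mathsf{h}}
\newcommand{\fv}{\mathsf{v}}
\newcommand{\fd}{\mathsf{d}}
\newcommand{\rec}{\mathit{rec}}
\newcommand{\tiled}{\mathit{tiled}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\wbox}{\hfill$\diamond$}

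\title{Reasoning About Nested Causal Statements Is Undecidable\\ When Ranges Are Not Fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soloviev and Halpern proposed writing security policies as nested causal statements, and showed that nesting adds expressive power to the Halpern-Pearl (HP) framework. We ask how much of this power can be used before it becomes impossible to tell whether a policy is consistent, or whether it implies another. We assume that the variables of a system are known, but that the finite ranges of some of them are not. Both questions then turn out to be undecidable for non-circular statements with four variables and a single level of nesting. With more variables and deeper nesting, they are undecidable even for statements that mention no values. Consequently, there is no effective complete axiomatisation, and no computable bound on the size of a counterexample. For statements whose innermost effects name values, we also locate the boundary. With up to $k$ unknown ranges, and up to $w$ cause variables above any innermost causal statement, the non-circular language is decidable if and only if $k\le 2$ or $w\le 1$.
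\end{abstract}

\section{Introduction}

A security policy is often written before the system that it governs. Its author knows what the components will be, say a secret, a public output, and a few parties who supply inputs, but may not know how many states each will have. Two questions already make sense at this stage. Can any system satisfy the policy? And does every system that satisfies it also meet some further requirement? A policy language is more useful if these questions can be answered mechanically.

Soloviev and Halpern \cite{SH21} argued that the language of causality is well suited to such policies, provided that causal statements may be nested. Think of an official who is entitled to publish a secret, but does so only when bribed. Nothing is wrong with the secret $S$ being a cause of the publication $P$, written $S\cz P$. What the policy of \emph{robust declassification} \cite{ZM01} forbids is that the bribe $B$ is a cause of this relationship: $B\cz(S\cz P)$. Authorisation has the same shape with a trusted outer cause, and delegation adds a further level. Soloviev and Halpern interpret these formulae using the Halpern-Pearl (HP) definition \cite{Hal15,Hal16}. They concentrate on \emph{non-circular} formulae, in which no variable occurs in both a cause and its effect, and prove that nested ones can distinguish two models that unnested ones cannot.

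If all ranges are given, there are finitely many systems to consider, and both of our questions can be settled by enumeration. But the objection to bribery has nothing to do with how many sums of money could be offered. We would like an answer that holds for all finite ranges, and might hope that it is enough to inspect small ones.

We show that this hope fails. Satisfiability of non-circular nested formulae is undecidable with four variables, three of which have unspecified ranges (Theorem~\ref{thm:lower}). The formulae that we use contain Boolean connectives, but are shallow. It suffices to have one level of nesting with a pair of variables as the outer cause, as when two attackers collude. It also suffices to have two levels of nesting with single variables as causes, as in delegation. With more variables and deeper nesting, the result holds for formulae written entirely in the notation used above, with no reference to values (Theorem~\ref{thm:valuefree}).

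We then show that the first result cannot be improved in any of the respects just mentioned. For formulae whose innermost effects name values, satisfiability is decidable if only two ranges are unspecified (Theorem~\ref{thm:two}). It is also decidable, however many ranges are unspecified, for non-circular formulae in which at most one cause variable stands above each innermost causal statement (Theorem~\ref{thm:one}). This covers robust declassification and authorisation by individual parties when the outputs have known ranges. Throughout, models are acyclic and the set of endogenous variables is part of the input.

Earlier work on the complexity of actual causation, such as \cite{ACHI14,Hal15}, concerns checking an unnested statement in a given model. For reasoning about all models, Halpern \cite{Hal00} gave axiomatisations and decision procedures for the language of explicit interventions, and Halpern and Peters \cite{HP22} axiomatised generalised models with infinite signatures. The closest result to ours that we know of is due to Ibeling, Icard and Moss\'e \cite{IIM24}. They observe that a probabilistic language with free variables for values is undecidable over unrestricted ranges, because it expresses implications between conditional independence statements \cite{Li23}. Our language has neither probabilities nor variables for values, and a fixed set of four causal variables suffices. The only quantifiers are those inside the definition of ``cause''.

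Our methods draw on modal and first-order logic. It is well known that quantification along three independent coordinates leads to undecidability \cite{Mad80,HHK02}, and our encoding of tilings is in that tradition. Here it has to be carried out without quantifying any coordinate twice, without knowing the causal graph, and despite the HP definition's freedom to hold variables fixed. Theorem~\ref{thm:one} is a causal relative of the decidability of the uniform one-dimensional fragment of first-order logic \cite{HK14}. That fragment is relational, whereas structural equations are functions that can be composed, so we give a direct construction. It borrows the cyclic arrangement of witnesses used for two-variable logic \cite{GKV97}.

\section{The HP framework with nested effects}

A formula is evaluated in a single context, so we fix the context and omit the exogenous variables.

\begin{definition}
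A \emph{model} $M$ consists of a finite set $\V$ of variables and, for each $X\in\V$, a finite nonempty range $\R(X)$ and an equation $F_X$ that gives the value of $X$ as a function of the other variables. The dependence between variables must be acyclic. A \emph{world} is an assignment of values to all variables, and the \emph{solution} of $M$ is the unique world that satisfies all equations. For a setting $\vec s$ of $S\subseteq\V$, the model $M_{S\gets\vec s}$ is obtained by replacing the equations for $S$ with the constants $\vec s$. \wbox
\end{definition}

An atom $X=x$ holds in $M$ if it is true of the solution. A Boolean combination of atoms is a \emph{simple} formula. We phrase the modified HP definition \cite{Hal15} in terms of steps between models.

\begin{definition}\label{def:cause}
An \emph{$S$-step} that \emph{freezes} $W\subseteq\V-S$ leads from $M$ to $M_{S\gets\vec s,W\gets\vec w}$, where $\vec s$ is any setting of $S$ and $\vec w$ lists the values of $W$ in the solution of $M$. For nonempty $S$, we have $M\vDash S\cz\phi$ if
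\begin{description}
\item[AC1.] $M\vDash\phi$;
\item[AC2.] some $S$-step that freezes an admissible set leads from $M$ to a model where $\phi$ is false;
\item[AC3.] no nonempty proper subset of $S$ satisfies AC2.
\end{description}
We have $M\vDash(S=\vec s)\cz\phi$ if, in addition, $M\vDash S=\vec s$. \wbox
\end{definition}

\begin{remark}
In the definition as stated in \cite{SH21}, every set is admissible. With a nested effect, this allows the inner effect variable to be frozen, which destroys the inner causal relationship. The examples in \cite{SH21} are evaluated without such freezing. This suggests a second, \emph{protected} reading, on which $W$ is admissible only if it contains no variable of $\phi$. All our theorems hold on both readings. We use only that $\varnothing$ is admissible, and that admissibility can be decided from the syntax. \wbox
\end{remark}

Let $\LC$ be the closure of the atoms under Boolean connectives and the two operators of Definition~\ref{def:cause}. A formula is \emph{non-circular} if, in each of its causal subformulae, no variable of the cause occurs in the effect. The non-circular formulae in which all causes have the form $S=\vec s$ make up the language $\LC_\infty^{\mathrm{nc}}$ of \cite{SH21}.

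Following \cite{SH21}, we write $S\cz Y$ to say that $S\cz(Y=y)$ holds for some $y\in\R(Y)$. If $\R(Y)$ is known, this abbreviates a disjunction in $\LC$. Otherwise it goes beyond $\LC$, and we allow this only in Section~\ref{sec:valuefree}.

\section{Nested statements without fixed ranges}\label{sec:lower}

We begin by making the decision problem precise.

\begin{definition}
A \emph{partial signature} is a finite set $\V$ of variables, together with explicit ranges for some of them. The remaining variables are \emph{open}. A formula is \emph{satisfiable} over a partial signature if it holds in some model whose variables are exactly $\V$, which has the given ranges, and whose ranges contain the values that the formula mentions. It is \emph{valid} if its negation is not satisfiable. \wbox
\end{definition}

A policy $\phi$ implies $\psi$ exactly when $\phi\wedge\neg\psi$ is unsatisfiable, so we need only study satisfiability. What matters for this problem turns out to be the number of cause variables above an innermost causal statement.

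\begin{definition}
The \emph{depth} of a formula is the largest number of causal operators on a branch of its syntax tree. Its \emph{width} is defined recursively. Atoms have width $0$, and the width of a Boolean combination is the largest width of its parts. A causal statement with cause variables $S$ and effect $\phi$ has width $0$ if $\phi$ is simple, and otherwise has width $|S|$ plus the width of $\phi$. \wbox
\end{definition}

\begin{example}
Two lobbyists can each bribe an official. The policy
\[\neg(B_1\cz(S\cz P))\wedge\neg(B_2\cz(S\cz P))\]
has depth 2 and width 1. On the protected reading, it does not rule out collusion. Let all variables be binary, let $B_1=B_2=S=1$, and let $P=S\wedge(B_1\vee B_2)$. The policy holds, but so does $\{B_1,B_2\}\cz(S\cz P)$. This last formula has depth 2 and width 2. The delegation formula $B\cz(D\cz(A\cz C))$ of \cite{SH21} has depth 3 and width 2. \wbox
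\end{example}

Our main result is the following classification.

\begin{theorem}\label{thm:main}
Let $k,w\ge0$. Satisfiability of non-circular $\LC$ formulae of width at most $w$, over partial signatures with at most $k$ open variables, is decidable if and only if $k\le2$ or $w\le1$.
\end{theorem}

We prove undecidability in this section and decidability in Section~\ref{sec:upper}.

A \emph{tile set} is a triple $D=(Q,\mathit{Hor},\mathit{Ver})$, where $Q$ is finite and $\mathit{Hor},\mathit{Ver}\subseteq Q^2$. A \emph{tiling} is a map $\tau:\mathbb N^2\to Q$ such that $(\tau(p,q),\tau(p+1,q))\in\mathit{Hor}$ and $(\tau(p,q),\tau(p,q+1))\in\mathit{Ver}$ for all $p,q$. It is \emph{periodic} if it has some period $N\geq 1$ in both coordinates. We use the theorem of Gurevich and Koryakov \cite{GK72} (see also \cite[Section 3.1]{BGG97}):
\begin{quote}
No decidable class of tile sets contains all those that have a periodic tiling and none of those that have no tiling.
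\end{quote}

A non-circular formula cannot intervene on the same variable twice along a branch. We therefore split the grid into three classes according to $p+q \bmod 3$, one for each of three variables. The grid can then be described by conditions that involve at most one point of each class. In this section and the next, the indices $i$ and $k$ range over $\mathbb Z_3$.

\begin{definition}
The \emph{flags} of $D$, each with a \emph{scope} contained in $\mathbb Z_3$, are $(t,i)$ for $t\in Q$, with scope $\{i\}$; $\fh_i$ and $\fv_i$, with scope $\{i,i+1\}$; and $\fd_i$, with scope $\{i,i+2\}$. A \emph{record} is a set $r$ of flags such that, for all $i$:
\begin{description}
\item[R1.] $r$ contains at most one flag of the form $(t,i)$.
\item[R2.] If $\fh_i\in r$, then $r$ contains some $(t,i)$ and $(t',i+1)$ with $(t,t')\in\mathit{Hor}$; likewise for $\fv_i$ and $\mathit{Ver}$.
\item[R3.] If $\fh_i,\fv_{i+1}\in r$, then $\fd_i\in r$. If $\fv_i,\fd_i\in r$, then $\fh_{i+1}\in r$.
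\end{description}
A \emph{table} is a map $f$ from a product $A_0\times A_1\times A_2$ of finite sets to records, such that:
\begin{description}
\item[T1.] Whether a flag is in $f(\vec a)$ depends only on the coordinates of $\vec a$ in its scope.
\item[T2.] If $f(\vec a)$ contains some $(t,i)$, then there are $\vec b,\vec c$ with $b_i=c_i=a_i$, $\fh_i\in f(\vec b)$ and $\fv_i\in f(\vec c)$.
\item[T3.] Some $f(\vec a)$ contains some $(t,0)$.
\end{description}
The table is \emph{normal} if each $A_i$ contains $0$, and a flag is absent from $f(\vec a)$ whenever $a_i=0$ for some $i$ in its scope. \wbox
\end{definition}

Note that $\varnothing$ is a record, and that $f(0,0,0)=\varnothing$ in a normal table.

\begin{lemma}\label{lem:table}
If $D$ has a periodic tiling, then it has a normal table. If $D$ has a table, then it has a tiling.
\end{lemma}
\begin{proof}
Given a periodic tiling, choose a period $N$ divisible by 3. Let $A_i$ consist of the points $(p,q)\in\mathbb Z_N^2$ with $p+q\equiv i \pmod 3$, together with an extra element $0$. Put a flag in $f(\vec a)$ if all coordinates in its scope are points and the corresponding condition holds:
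\[
\begin{array}{ll}
(t,i):\ a_i\text{ carries the tile }t, \qquad& \fh_i:\ a_{i+1}=a_i+(1,0),\\
\fv_i:\ a_{i+1}=a_i+(0,1), & \fd_i:\ a_{i+2}=a_i+(1,1).
\end{array}
\]
Conditions R1--3, T1--3 and normality are immediate.

Conversely, take a table, and regard the sets $A_i$ as disjoint. By T1, the flags define binary relations $\fh,\fv,\fd$ on their union. By T1 and R1, they also assign at most one tile to each element. By T2 and R2, every element with a tile has an $\fh$-successor and a $\fv$-successor, and these have tiles as well.

Using T3, pick $g(0,0)\in A_0$ with a tile. Let $g(p+1,0)$ be an $\fh$-successor of $g(p,0)$, and let $g(p,q+1)$ be a $\fv$-successor of $g(p,q)$. Then $g(p,q)\in A_{p+q}$. We show by induction on $q$ that $\fh(g(p,q),g(p+1,q))$ holds. This is so for $q=0$. If it is so for $q$, the first half of R3 gives $\fd(g(p,q),g(p+1,q+1))$, and the second half then gives $\fh(g(p,q+1),g(p+1,q+1))$. Each application involves one element of each $A_i$, so the relevant record exists. By R2, the tiles of the elements $g(p,q)$ form a tiling.
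\end{proof}

To describe a table we need universal quantification, which we get by denying that anything is a cause. Let
\[
\Box_S\phi \;:=\; \phi\wedge\bigwedge_{\varnothing\ne T\subseteq S}\neg(T\cz\phi),
\qquad
\Box^0_S\phi \;:=\; \phi\wedge(S=\vec0)\wedge\bigwedge_{\varnothing\ne T\subseteq S}\neg((T=\vec0)\cz\phi).
\]
The second formula is equivalent to $(S=\vec 0)\wedge\Box_S\phi$, and lets us stay within $\LC_\infty^{\mathrm{nc}}$.

\begin{lemma}\label{lem:box}
(a) If $M\vDash\Box_S\phi$, then $M_{S\gets\vec s}\vDash\phi$ for every $\vec s$.
(b) If $\phi$ holds in $M$ and after every $T$-step from $M$ with $T\subseteq S$, then $M\vDash\Box_S\phi$.
\end{lemma}
\begin{proof}
If (a) fails, then $\phi$ holds in $M$ and $S$ satisfies AC2 with nothing frozen. A minimal nonempty $T\subseteq S$ that satisfies AC2 is then a cause of $\phi$, a contradiction. In (b), no $T\subseteq S$ satisfies AC2.
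\end{proof}

\begin{theorem}\label{thm:lower}
Satisfiability of $\LC_\infty^{\mathrm{nc}}$ formulae is undecidable over partial signatures with four variables, whether three or all four are open. This holds for formulae of width 2 and depth 2. It also holds for formulae of width 2 and depth 3 in which every cause consists of a single variable.
\end{theorem}
\begin{proof}
Fix a tile set $D$. The variables are $X_0,X_1,X_2$, which are open, and $Y$, which is either open or has the set of records as its range. Let $\rec$ be the disjunction of the atoms $Y=r$ over all records $r$. For a flag $e$, let $[e]$ be the same disjunction restricted to the records that contain $e$, or a contradiction about $Y$ if there are none. Define
\begin{align*}
\tiled_i &:= \bigvee_{t\in Q}[(t,i)],\\
\ind_k &:= \Box^0_{X_k}\rec\;\wedge\bigwedge_{e:\ k\notin\mathrm{scope}(e)}\bigl(\Box^0_{X_k}[e]\vee\Box^0_{X_k}\neg[e]\bigr),\\
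\nxt_i &:= \tiled_i\Rightarrow\bigl((X_{i+1}=0)\cz\neg[\fh_i]\bigr)\wedge\bigl((X_{i+1}=0)\cz\neg[\fv_i]\bigr),\\
\Phi_D &:= \bigwedge_k\Box^0_{\{X_{k+1},X_{k+2}\}}\ind_k\;\wedge\;\bigwedge_i\Box^0_{X_i}\nxt_i\;\wedge\;\bigl((X_0=0)\cz\neg\tiled_0\bigr).
\end{align*}
This formula is non-circular and has width 2 and depth 2. For the last assertion of the theorem, replace $\Box^0_{\{X_{k+1},X_{k+2}\}}$ by $\Box^0_{X_{k+1}}\Box^0_{X_{k+2}}$. The argument below covers both versions. We show that a normal table yields a model of $\Phi_D$, and that a model of $\Phi_D$ yields a table. By Lemma~\ref{lem:table} and the Gurevich-Koryakov theorem, this suffices.

Suppose that $f$ is a normal table. Let $M$ have ranges $\R(X_i)=A_i$ and equations $X_i=0$ and $Y=f(X_0,X_1,X_2)$. After any sequence of steps on $X_{k+1}$ and $X_{k+2}$, every $X_i$ still has a constant equation, $X_k$ is still $0$, and $Y$ either has its original equation or is frozen at a record. A further $X_k$-step therefore either leaves $Y$ unchanged, or moves it from $f(\vec a)$ to $f(\vec b)$, where $\vec a$ and $\vec b$ differ only in coordinate $k$. By T1 and Lemma~\ref{lem:box}(b), $\ind_k$ holds after every such sequence. The same lemma then gives the first group of conjuncts of $\Phi_D$.

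Next consider $\nxt_i$. In $M$, and after an $X_i$-step that freezes $Y$, we have $Y=\varnothing$, so $\nxt_i$ holds vacuously. After any other $X_i$-step, we have $Y=f(\vec a)$ with $a_{i+1}=0$, so $[\fh_i]$ and $[\fv_i]$ are false by normality. If $\tiled_i$ holds there, then by T1 and T2 each of them can be made true by setting $X_{i+1}$ and freezing nothing. Hence $M\vDash\Box^0_{X_i}\nxt_i$. The last conjunct follows in the same way from T1 and T3.

Conversely, let $M$ be any model of $\Phi_D$; we assume nothing about its causal graph. Let $A_i=\R(X_i)$ and $f=F_Y$. By Lemma~\ref{lem:box}(a), $\ind_k$ holds under every setting of $X_{k+1}$ and $X_{k+2}$. Applying the lemma again inside $\ind_k$ shows that every $f(\vec a)$ is a record, and that changing coordinate $k$ affects no flag whose scope omits $k$. This gives T1.

For T2, suppose that $(t,i)\in f(\vec a)$. In $M_{X_i\gets a_i}$ we have $Y=f(\vec a')$ for some $\vec a'$ with $a'_i=a_i$, so $\tiled_i$ holds there by T1. So does $\nxt_i$, by Lemma~\ref{lem:box}(a). Thus some $X_{i+1}$-step turns $[\fh_i]$ from false to true. This step changes $Y$, so it does not freeze $Y$, and it leaves $X_i$ set to $a_i$. The values $\vec b$ of $X_0,X_1,X_2$ after the step therefore satisfy $b_i=a_i$ and $\fh_i\in f(\vec b)$. The same applies to $\fv_i$. Finally, the step that witnesses the last conjunct of $\Phi_D$ gives T3.
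\end{proof}

\begin{corollary}\label{cor:ax}
In each fragment of Theorem~\ref{thm:lower}, the valid formulae are not recursively enumerable, so they have no sound and complete effective axiomatisation. No computable function of the input bounds the size of the smallest model of a satisfiable formula.
\end{corollary}
\begin{proof}
Models are finite, so the satisfiable formulae are recursively enumerable. If the valid formulae were too, satisfiability would be decidable. A computable bound would also make it decidable, since there are finitely many models of each size up to renaming of unmentioned values.
\end{proof}

\section{Statements that mention no values}\label{sec:valuefree}

The formula $\Phi_D$ stores the tile set in the values of $Y$. Soloviev and Halpern argue that nested statements are often better phrased in terms of variables alone, and one might suspect that the difficulty disappears if values are never named. It does not: an atom can be replaced by the statement that an auxiliary variable is a cause of $Y$.

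Call a formula \emph{value-free} if it is built from statements $A\cz B$, where $A$ and $B$ are single variables, by Boolean connectives and operators $A\cz(\cdot)$ with $A$ a single variable.

\begin{theorem}\label{thm:valuefree}
Satisfiability of non-circular value-free formulae is undecidable. This holds when all variables are open, and also when three are open and the rest are binary.
\end{theorem}
\begin{proof}
We use variables $X_0,X_1,X_2,Y$, and a \emph{probe} $Z_e$ for each flag $e$. Now let $[e]$ be $Z_e\cz Y$, and let $\rec$ be the Boolean combination which says that the flags $e$ with $[e]$ true form a record. Define $\tiled_i$ and $\nxt_i$ from these as before, with the cause $X_{i+1}$ in place of $X_{i+1}=0$. Write $\Box^*_S$ for the composition of the operators $\Box_A$ with $A\in S$, in any order. Let $\Psi_D$ be the conjunction of
\begin{enumerate}
\item $\Box^*_{\V-\{A,B\}}\neg(A\cz B)$, for all distinct variables $A,B$ with $B\ne Y$;
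\item $\Box^*_{\{X_{k+1},X_{k+2},Z_e\}}\neg(X_k\cz Y)$, for all $e$ and all $k\notin\mathrm{scope}(e)$;
\item $\Box^*_{\{X_0,X_1,X_2\}}\rec$;
\item $\Box_{X_i}\nxt_i$ for all $i$, and $X_0\cz\neg\tiled_0$.
\end{enumerate}
This formula is value-free and non-circular.

Given a normal table $f$, let $\R(X_i)=A_i$, let all other variables be binary, and give every variable but $Y$ the constant equation $0$. Let $Y=1$ exactly when $Z_e=1$ for some $e\in f(X_0,X_1,X_2)$. Item 1 holds because constant equations remain constant after any steps. After the steps in item 2, all probes other than $Z_e$ are still $0$. So $Y$ is either frozen or determined by $Z_e$ and by whether $e\in f(X_0,X_1,X_2)$, and by T1 no $X_k$-step changes it. After any steps on the variables $X_i$, the set of flags $e$ with $[e]$ true is $\varnothing$ if $Y$ has been frozen, and $f(X_0,X_1,X_2)$ otherwise. This gives item 3, and item 4 follows as in Theorem~\ref{thm:lower}.

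Conversely, suppose that $M\vDash\Psi_D$, with arbitrary ranges. By item 1 and Lemma~\ref{lem:box}(a), no $F_B$ with $B\ne Y$ depends on any variable. These equations are thus constant, and freezing a variable other than $Y$ has no effect. Let $f(\vec a)$ be the set of flags $e$ such that $[e]$ holds when $X_0,X_1,X_2$ are set to $\vec a$. By item 3, this is a record.

Let $y_{e,\vec a}(z)$ be the value of $Y$ when, in addition, $Z_e$ is set to $z$. Then $e\in f(\vec a)$ exactly when the function $y_{e,\vec a}$ is not constant. By item 2, this function does not depend on $a_k$ for $k\notin\mathrm{scope}(e)$, which gives T1. All formulae $[e]$ are false once $Y$ is frozen. Hence the steps supplied by item 4, which make $[\fh_i]$, $[\fv_i]$ or $\tiled_0$ true, do not freeze $Y$, and each leads to the model obtained from $M$ by setting $X_0,X_1,X_2$ to some $\vec b$. Conditions T2 and T3 follow as before. Lemma~\ref{lem:table} and the Gurevich-Koryakov theorem complete the proof.
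\end{proof}

The proof of Corollary~\ref{cor:ax} applies to value-free formulae without change.

\section{Two decidable classes of policies}\label{sec:upper}

The reduction rests on the formula $\ind_k$, which holds two variables at arbitrary values while a third is varied. We now show that nothing of the kind can be done with less. The first case needs some care, because even an intervention on a single variable gives new values to many others, and an inner statement can then freeze those values.

\begin{theorem}\label{thm:one}
If a non-circular $\LC$ formula of width at most 1 is satisfiable over a partial signature, then it has a model whose ranges are at most triply exponential in the size of the input. In particular, satisfiability of such formulae is decidable.
\end{theorem}
\begin{proof}
Let $M\vDash\phi$. Order the variables as $X_1,\dots,X_n$ so that each equation $F_j$ depends only on earlier variables. By adding a variable if necessary, we may assume that $X_1$ has a given one-element range and does not occur in $\phi$. We take the ranges to be disjoint, and view $M$ as a many-sorted algebra with operations
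\[F_j:\R(X_1)\times\dots\times\R(X_{j-1})\to\R(X_j).\]
For a world $v$, write $v_{<j}$ for the \emph{prefix} $(v_1,\dots,v_{j-1})$.

Let $K$ be the subalgebra generated by the values mentioned in $\phi$ and all values of the variables that are not open. It contains the entries of the solution. Let $\langle a\rangle$ be the subalgebra generated by $K\cup\{a\}$. The \emph{colour} of a world is obtained by replacing each entry outside $K$ with $*$. It determines the truth of all atoms of $\phi$.

\medskip\noindent\emph{Profiles.}
A \emph{query} for $X_i$ is a triple $q=(W,S,W')$ with $W,S\subseteq\V-\{X_i\}$ and $W'\subseteq\V-S$. A world \emph{answers $q$ at} $a\in\R(X_i)$ if it is the solution after setting $X_i$ to $a$ while freezing $W$, and then taking some $S$-step that freezes $W'$. Here $S$ may be empty.

Let $u(a,W)$ be the solution after the first of these two steps. Its entries lie in $\langle a\rangle$. Call a position $j$ \emph{free} if $X_j\in S$, \emph{held} if $X_j\in(\{X_i\}\cup W\cup W')-S$, and \emph{computed} otherwise. Then $v$ answers $q$ at $a$ exactly when
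\begin{equation}\label{eq:answer}
v_j=u(a,W)_j\ \text{ for all held }j,\qquad v_j=F_j(v_{<j})\ \text{ for all computed }j.
\end{equation}
The \emph{profile} $P(a)$ is the set of pairs $(q,c)$ such that some world of colour $c$ answers $q$ at $a$.

Let $\psi$ be a subformula of $\phi$ of depth at most 1 that does not mention $X_i$. Then $P(a)$ and $W$ determine whether $\psi$ holds after setting $X_i$ to $a$ and freezing $W$: the query $(W,\varnothing,\varnothing)$ settles the atoms and AC1, and the other queries settle AC2 and AC3. Taking $i=1$ and $W=\varnothing$ covers truth in $M$ itself. Now $\phi$ is a Boolean combination of formulae of depth at most 1 and of causal statements with a single cause variable $X_i$ and an effect $\psi$ as above. So the truth of $\phi$ depends only on which profiles occur among the values of each variable. It suffices to build a small model $M'$ that has $K$ as a subalgebra and in which the same profiles occur.

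\medskip\noindent\emph{The values of $M'$.}
For $a,b\notin K$, write $a\sim b$ if some isomorphism $\langle a\rangle\to\langle b\rangle$ fixes $K$ pointwise, sends $a$ to $b$, and preserves the profile in $M$ of every element. Choose a representative of each class. The values of $M'$ are the elements of $K$ together with a number of disjoint \emph{blocks}. A block is a copy of $\langle r\rangle-K$ for some representative $r$, and the copy of $r$ is its \emph{generator}. We call it a block \emph{for} $b$ whenever $b\sim r$. Let $\bar x$ be the element of which $x$ is a copy, with $\bar x=x$ for $x\in K$. Blocks contain only values of open variables, so the given ranges are respected.

A \emph{demand} is a triple $\delta=(a,q,c)$ such that $(q,c)\in P(a)$, where $a$ lies in $K$ or in $\langle r\rangle$ for a representative $r$. For each demand, fix a world $z^\delta$ of $M$ that has colour $c$ and answers $q$ at $a$. Each block has a \emph{level} in $\mathbb Z_3$, and the blocks are as follows.
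\begin{itemize}
\item For each demand $\delta$, level $\ell$ and position $j$, there are two blocks of level $\ell$ that are \emph{reserved for} $(\delta,\ell)$. One is for $z^\delta_j$ and has generator $\alpha^{\delta,\ell}_j$. The other is for $F_j(z^\delta_{<j})$ and has generator $\beta_j^{\delta,\ell}$. If either element lies in $K$, its block is omitted, and the corresponding symbol denotes that element of $K$.
\item For each representative, there are $n$ \emph{spare} blocks, of level $0$.
\end{itemize}

A prefix over these values is \emph{pure} if it meets at most one block, and \emph{mixed} otherwise. On pure prefixes, we copy the equations $F'_j$ of $M'$ from $K$ or from the relevant $\langle r\rangle$. This already determines $u'(x,W)$, the analogue of $u(a,W)$ in $M'$, since its computation stays within $K$ and the block of $x$.

A \emph{decoding} is a map $\rho$ from the values of $M'$ to those of $M$ that fixes $K$ and, on each block, is $x\mapsto\bar x$ followed by an isomorphism witnessing some $r\sim b$. It can be chosen independently on each block, and can send the generator of a block for $b$ to $b$. Every decoding preserves colours and commutes with the equations on pure prefixes. Moreover,
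\begin{equation}\label{eq:decode}
P(\rho(x))=P(\bar x)\qquad\text{and}\qquad\rho(u'(x,W))=u(\rho(x),W).
\end{equation}
Call $\rho$ \emph{faithful} to a prefix or world $p$ if, for every position $j$ of $p$,
\[p_j=F'_j(p_{<j})\quad\text{implies}\quad\rho(p_j)=F_j(\rho(p_{<j})).\]
We will define the equations on mixed prefixes so that the profile $P'(x)$ of each $x$ in $M'$ is $P(\bar x)$.

\medskip\noindent\emph{Meeting the demands.}
Let $x$ be a value of $M'$, and let $\ell$ be the level of its block, or $0$ if $x\in K$. Let $\delta=(\bar x,q,c)$ be a demand, with $q=(W,S,W')$. Abbreviate $z=z^\delta$, $\alpha_j=\alpha_j^{\delta,\ell+1}$ and $\beta_j=\beta_j^{\delta,\ell+1}$. Define the \emph{witness} $v$ for $(x,\delta)$ from left to right by
\[
v_j=\begin{cases}
u'(x,W)_j&\text{if $j$ is held,}\\
\alpha_j&\text{if $j$ is free,}\\
F'_j(v_{<j})&\text{if $j$ is computed and $v_{<j}$ is pure,}\\
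\beta_j&\text{if $j$ is computed and $v_{<j}$ is mixed.}
\end{cases}
\]
For every $j$ such that $v_{<j}$ is mixed, whether or not $j$ is computed, we stipulate that $F'_j(v_{<j})=\beta_j$.

These stipulations do not conflict. By induction on $j$, the entries of $v$ lie in $K$, in the block of $x$, or in blocks reserved for $(\delta,\ell+1)$. So the set of levels of the blocks met by a mixed prefix of $v$ is either $\{\ell+1\}$ or $\{\ell,\ell+1\}$. In $\mathbb Z_3$, either set determines $\ell+1$, and the blocks of that level met by the prefix then determine $\delta$. The prefix therefore determines $\beta_j$.

Let $\rho$ be a decoding that is $y\mapsto\bar y$ on the block of $x$, and that sends each $\alpha_j$ to $z_j$ and each $\beta_j$ to $F_j(z_{<j})$. It exists because the blocks involved are distinct. We show by induction on $j$ that
\begin{equation}\label{eq:witness}
\rho(F'_j(v_{<j}))=F_j(z_{<j})\qquad\text{and}\qquad\rho(v_j)=z_j .
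\end{equation}
The first equality holds by the induction hypothesis if $v_{<j}$ is pure, and by the choice of $\rho(\beta_j)$ if it is mixed. For the second, recall that $z$ satisfies \eqref{eq:answer} at $\bar x$. The equality then follows from \eqref{eq:decode} if $j$ is held, from the choice of $\rho(\alpha_j)$ if $j$ is free, and from the first equality if $j$ is computed.

Thus $\rho$ is faithful to $v$, and $v$ has colour $c$. By construction, $v$ satisfies \eqref{eq:answer} in $M'$, so it answers $q$ at $x$. Hence $P(\bar x)\subseteq P'(x)$, however the equations are completed.

\medskip\noindent\emph{Completing the equations.}
We complete $F'_1,\dots,F'_n$ in turn, maintaining that once $F'_j$ is complete, every prefix of length $j$ has a faithful decoding. For $j=0$ this is trivial. Let $p$ have length $j-1$. It is enough to find a decoding $\rho$ that is faithful to $p$ and satisfies $\rho(F'_j(p))=F_j(\rho(p))$, since this $\rho$ is faithful to every extension of $p$ by one entry.

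If $p$ is pure, any decoding faithful to $p$ will do. If $p$ is a mixed prefix of a witness, we use the decoding of that witness and \eqref{eq:witness}. Otherwise $F'_j(p)$ is not yet defined. Take $\rho$ faithful to $p$, and let $b=F_j(\rho(p))$. If $b\in K$, put $F'_j(p)=b$. If not, then since $p$ has fewer than $n$ entries, it misses some spare block for $b$. Let $F'_j(p)$ be the generator of that block, and change $\rho$ on the block so that the generator goes to $b$. This does not affect faithfulness to $p$.

Now suppose that $v$ answers $q$ at $x$ in $M'$, and let $\rho$ be faithful to $v$. By \eqref{eq:answer} and \eqref{eq:decode}, the world $\rho(v)$ answers $q$ at $\rho(x)$ in $M$, and it has the colour of $v$. Hence $P'(x)\subseteq P(\rho(x))=P(\bar x)$. Every value of $M$ lies in $K$ or has the profile of a representative, and every representative has a copy. So the same profiles occur in both models, and $M'\vDash\phi$.

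\medskip\noindent\emph{Size.}
If a subalgebra has at most $m$ generators of each sort, the sizes $s_j$ of its sorts satisfy $s_j\le m+s_1\cdots s_{j-1}$, and so $s_j\le(m+1)^{2^n}$. The algebras $\langle a\rangle$ and the set of pairs $(q,c)$ are therefore of at most doubly exponential size. It follows that the numbers of profiles, of $\sim$-classes, of demands and of blocks are at most triply exponential.
\end{proof}

\begin{remark}
An innermost non-circular causal statement involves at least two variables, and the causes above it are disjoint from these and from each other. A non-circular $\LC$ formula over three variables thus has width at most 1. So does every formula of depth 1, and every formula of depth 2 whose causes are single variables. The number of variables and both depths in Theorem~\ref{thm:lower} are therefore the least possible. \wbox
\end{remark}

For the remaining case we use the logic $C^2$, that is, relational first-order logic with only two variables $x,y$, but with counting quantifiers such as $\exists^{=1}$. It is decidable whether a $C^2$ sentence has a finite model \cite{GOR97,PH05}.

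\begin{theorem}\label{thm:two}
Satisfiability of $\LC$ formulae, circular or not, is decidable over partial signatures with at most two open variables.
\end{theorem}
\begin{proof}
Let the open variables be $A$ and $B$. If there are fewer, add dummy variables, and require in the sentence below that their ranges be singletons. We try each linear order on $\V$ in turn, and write a $C^2$ sentence describing the models of $\phi$ whose equations respect that order.

The variables $x$ and $y$ stand for values of $A$ and $B$, and quantifiers over them are relativised to two nonempty unary predicates. The values that $\phi$ mentions for $A$ are represented by disjoint singleton predicates within its range, and likewise for $B$. Let $\gamma$ range over the finitely many settings of the other variables, so that a world is a triple $(\gamma,x,y)$. For each variable $X$ and each $\gamma$, a binary predicate $E_{X,\gamma}(x,y)$ says that the equation for $X$ is satisfied in this world.

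These predicates describe a model that respects the order exactly when two conditions hold. First, for every setting of the other variables, exactly one value of $X$ satisfies its equation. For $A$ this reads $\forall y\exists^{=1}x\,E_{A,\gamma}$, for $B$ it is symmetric, and for any other $X$ it is a Boolean condition under $\forall x\forall y$. Second, satisfaction of the equation for $X$ does not depend on any later variable. Independence of $A$ reads $\forall y(\exists x\,E_{X,\gamma}\Rightarrow\forall x\,E_{X,\gamma})$, independence of $B$ is symmetric, and independence of any other variable is a conjunction of equivalences between predicates $E_{X,\gamma}$ and $E_{X,\gamma'}$. Both conditions are in $C^2$.

A model reached by a sequence of steps is determined by the set $I$ of variables whose equations have been replaced, together with its solution $(\gamma,x,y)$. The worlds that are solutions for some setting of $I$ are those satisfying $\mathit{Sol}_{I,\gamma}:=\bigwedge_{X\notin I}E_{X,\gamma}(x,y)$. We translate each subformula $\psi$ into formulae $\psi_{I,\gamma}(x,y)$ that express its truth in this model whenever $\mathit{Sol}_{I,\gamma}$ holds. Atoms and connectives are immediate. A causal statement with effect $\psi$ is a Boolean combination of atoms, of $\psi$, and of instances of AC2. Condition AC2 for a set $T$ becomes
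\[
\bigvee_{W}\ \bigvee_{\gamma'}\ \mathsf{Q}\,\bigl(\mathit{Sol}_{I',\gamma'}\wedge\neg\psi_{I',\gamma'}\bigr).
\]
Here $W$ ranges over the admissible sets, $I'=I\cup W\cup T$, and $\gamma'$ ranges over the settings that agree with $\gamma$ on the variables in $J=(I\cup W)-T$. The prefix $\mathsf Q$ contains $\exists x$ if $A\notin J$, and $\exists y$ if $B\notin J$. This is correct because the solutions after such a step are precisely the worlds that keep the current values on $J$ and satisfy the equations outside $I'$. It remains to conjoin the two conditions above with $\bigvee_\gamma\exists x\exists y\,(\mathit{Sol}_{\varnothing,\gamma}\wedge\phi_{\varnothing,\gamma})$ and to test for a finite model.
\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:one} and~\ref{thm:two} together prove Theorem~\ref{thm:main}.

\section{Conclusions}

When ranges are left open, nesting has a cost as well as a benefit. Unnested non-circular statements can be reasoned about mechanically, and so can those that ask whether a single party is responsible for a causal relationship with a named outcome. Once the language can combine Boolean connectives with a coalition of two parties, or with one step of delegation, three unknown ranges make it undecidable. A tool for comparing such policies must therefore fix enough of the ranges, restrict the language, or be incomplete.

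Several questions remain. We have not determined the exact complexity of the decidable cases. We do not know whether Theorem~\ref{thm:one} extends to effects of the form $S\cz Y$ with $Y$ open. Finally, we have assumed that all endogenous variables are listed. Unlisted variables could be frozen in AC2, and our proofs do not cover that setting.

\appendix
\section*{Appendix: Deciding whether nesting is needed}
\setcounter{section}{1}
\setcounter{theorem}{0}

Soloviev and Halpern show that, for a fixed signature, circular statements can separate models without any nesting \cite[Appendix]{SH21}. With open ranges, circularity is no substitute for nesting, and one cannot even tell when nesting is dispensable. Call two formulae \emph{equivalent} over a partial signature if their biconditional is valid.

\begin{proposition}
It is undecidable whether an $\LC_\infty^{\mathrm{nc}}$ formula of depth 2, over four variables of which three are open, is equivalent to some $\LC$ formula of depth at most 1, circular or not.
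\end{proposition}
\begin{proof}
If $D$ has no tiling, then $\Phi_D$ is equivalent to a simple contradiction. By the Gurevich-Koryakov theorem, it suffices to show that if $D$ has a periodic tiling, then $\Phi_D$ is equivalent to no formula $\chi$ of depth at most 1.

Take the normal table $f$ constructed in Lemma~\ref{lem:table}, with the grid points named by values that $\chi$ does not mention. Add to each $A_i$ the values that $\chi$ mentions for $X_i$, and let them behave like $0$. This is still a normal table, and gives a model $M$ of $\Phi_D$ as in Theorem~\ref{thm:lower}. Fix a grid point $a\in A_0$. Let $\sigma:A_1\to A_1$ send $a+(1,0)$ to $a+(0,1)$ and fix everything else. Obtain $M^\dagger$ from $M$ by giving $X_0$ a new, unmentioned value $a^\dagger$, with $f(a^\dagger,b,c)=f(a,\sigma(b),c)$. Then $a^\dagger$ has a tile but no $\fh$-successor. Thus T2 fails, and $M^\dagger\nvDash\Phi_D$.

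The two models have the same solution, and every step from $M$ is available from $M^\dagger$ with the same resulting solution. The only other steps from $M^\dagger$ give $X_0,X_1,X_2$ values of the form $(a^\dagger,b,c)$. Such a step is matched by the step from $M$, on the same variables and with the same frozen set, that gives them the values $(a,\sigma(b),c)$. This is possible even if $X_1$ is not among the variables set, since then $b=\sigma(b)=0$. The two resulting solutions satisfy the same atoms of $\chi$. Hence $M$ and $M^\dagger$ agree on $\chi$, but not on $\Phi_D$.
\end{proof}

\end{document}
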